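# Convergence exponents of proximal-like contraction methods for monotone variational inequalities in $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liao and Wang placed many approximate proximal point algorithms in one framework and proved that its contraction methods converge. Later residual estimates for such methods have exponent $1/2$, which is optimal in Hilbert space. We study how far this exponent improves in $R^n$. Suppose that the operator is continuous and monotone, that a solution exists, and that the proximal parameters stay in a compact subset of $(0,\infty)$. For all six quadruplets of the framework and $n\le 2m+1$, we prove that the residual falls to $Dk^{-a}$ or below at some iteration $k$ of every sufficiently late interval $[N,N^\Lambda]$, provided that
$$a<\bar a_m:=\min_{q\ge1}\frac{q^m+2}{2(q^{m-1}+1)}.$$
Here $D$ is the initial distance to the solution set and $\Lambda$ does not depend on the operator. In every odd dimension $n=2m+1\ge9$ this threshold is exact for the framework, as an example for the exact proximal point algorithm shows. In even dimension $n=2m\ge10$ the threshold lies between $\bar a_m$ and $\bar a_{m-1}$. The improvement concerns recurring iterations: at a prescribed iteration the worst case still has order $k^{-1/2}$.

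**Keywords.** Variational inequality, monotone, contraction methods, convergence rate.

## 1 Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a mapping $F:R^n\to R^n$, we seek $u^*\in\Omega$ with
$$\mathrm{VI}(\Omega,F)\qquad (u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega. \tag{1.1}$$
The exact proximal point algorithm (PPA) solves $u^{k+1}=P_\Omega[u^k-\beta_kF(u^{k+1})]$, where $P_\Omega$ is the Euclidean projection. Its approximate versions choose a trial point $v^k$ and compute
$$\tilde u^k=P_\Omega[u^k-\beta_kF(v^k)]. \tag{1.2}$$
He, Liao and Wang [8] attach to such a step a *quadruplet* of two directions and two scalars. They prove convergence of the resulting primary and general contraction methods [8, Theorems 2.1 and 7.2], without a rate. Their examples include the extragradient method, forward-backward-forward splitting, a method of Solodov and Svaiter, and the proximal alternating directions method.

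Rates came from other work. The gap function at averaged iterates is $O(1/k)$ [2, 9, 13]. The residual is $O(k^{-1/2})$ at the best iterate of the hybrid proximal extragradient method [13], and at the last extragradient iterate for Lipschitz $F$ [3, 6]. It is $o(k^{-1/2})$ for averaged iterations [5] and for adaptive extragradient methods with locally Lipschitz $F$ [16]. In infinite-dimensional Hilbert space the exponent $1/2$ cannot be raised [5, Section 6]. The closest finite-dimensional result we know is due to Siegel and Wojtowytsch [17]. For gradient flows of convex functions, they gain a logarithmic factor in the function values along a subsequence.

At a prescribed iteration, finite dimension does not help [7]. Indeed, let $F$ be $(k+1)^{-1/2}$ times the rotation of the plane by a right angle. Then step $k$ of the exact PPA with $\beta_k\equiv1$ has length at least $\|u^0\|/\sqrt{e(k+1)}$. This example changes with $k$, however. We ask which rate a single problem can sustain.

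The answer is expressed by the numbers
$$\bar a_m=\min_{q\ge1}\frac{q^m+2}{2(q^{m-1}+1)},\qquad m\ge1. \tag{1.3}$$
Equivalently, $a<\bar a_m$ if and only if $q^{m-1}(a-q/2)<1-a$ for all $q\ge1$. The left side has its maximum over $q>0$ at $q=2a(m-1)/m$ when $m\ge2$. It follows that $\bar a_1=\bar a_2=\bar a_3=3/4$, and that for $m\ge4$ the number $\bar a_m\in(1/2,3/4)$ is the root of
$$(2a)^m(m-1)^{m-1}=2(1-a)m^m. \tag{1.4}$$

| $n=2m+1$ | $3,5,7$ | $9$ | $11$ | $21$ | $101$ |
|---|---|---|---|---|---|
| $\bar a_m$ | $0.75$ | $0.743$ | $0.729$ | $0.665$ | $0.550$ |

Our results hold under Definition 2.1, a quantitative form of the conditions in [8] that all six quadruplets of that paper satisfy.

- For $n\le2m+1$ and $a<\bar a_m$, the unmodified methods attain the rate $k^{-a}$ somewhere in every late interval $[N,N^\Lambda]$ (Theorem 3.1).
- For $n=2m+1\ge9$, no exponent above $\bar a_m$ is valid for the framework (Theorem 5.1).
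- For every $n\ge2$ and $a$ in an explicit range above $1/2$, the infimum of the admissible $\Lambda$ is $(2a)^{\lfloor n/2\rfloor}$ (Theorem 3.2 and Proposition 5.2).

For instance, when $n\le9$ there are arbitrarily small tolerances $\varepsilon D$ that are reached within $\varepsilon^{-1.35}$ iterations. The estimates quoted above give $o(\varepsilon^{-2})$.

Our standing assumptions are that $F$ is continuous and monotone on $\Omega$, that the solution set $\Omega^*$ is nonempty, and that $0<\beta_L\le\beta_k\le\beta_U<\infty$. We fix a symmetric positive definite matrix $G$ and write $\langle x,y\rangle=x^TGy$, with norm $\|\cdot\|$. We use the following standard facts.

**Lemma 1.1** ([12, 14]) *Let $N_\Omega$ be the normal cone of $\Omega$. The operator $A=G^{-1}(F+N_\Omega)$ is maximal monotone for $\langle\cdot,\cdot\rangle$. The mapping $B=I-(I+A)^{-1}$ is defined on $R^n$, has zero set $\Omega^*$, and satisfies $Bx\in A(x-Bx)$ and*
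$$S(x,y):=\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2. \tag{1.5}$$

**Lemma 1.2** *(a) A nonexpansive mapping from a subset of Euclidean $R^n$ into $R^n$ has a nonexpansive extension to $R^n$* [10].

*(b) Every sequence of subsets of $R^2$ has a subsequence converging to a closed set $\Gamma$. This means that every point of $\Gamma$ is a limit of points of these sets, and every cluster point of such points lies in $\Gamma$* [15, Theorem 4.18].

Section 2 compares the methods with a continuous flow, and Section 3 proves the rates. Section 4 checks the six quadruplets. Section 5 constructs the extremal problems, and Section 6 lists what remains open.

## 2 The unified framework and the contraction methods

### 2.1 Uniformly effective quadruplets

We omit the index $k$ when discussing one step, and write $u^+$ for $u^{k+1}$.

**Definition 2.1** *Quadruplets $(d_1,d_2,\varphi,\phi)\in R^n\times R^n\times R\times R$ are* uniformly effective *with constant $\kappa>0$ if at every step there are $\tilde u,p\in\Omega$ such that, for all $z\in\Omega$,*
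$$(z-\tilde u)^T(d_2-Gd_1)\ge0, \tag{2.1a}$$
$$(\tilde u-z)^Td_2-\beta(p-z)^TF(z)\ge\varphi-\langle u-\tilde u,d_1\rangle, \tag{2.1b}$$
$$2\varphi\ge\|d_1\|^2+\phi, \tag{2.1c}$$
$$\kappa\big(\|u-\tilde u\|^2+\|u-p\|^2+\|d_1\|^2\big)\le\phi,\qquad \kappa\varphi\le\|d_1\|^2. \tag{2.1d}$$

**Remark 2.1** Conditions (2.1a) and (2.1c) are those of [8]. Conditions (2.1b) and (2.1d) are stronger than their counterparts there. They replace the additional limit conditions [8, (2.13)], which carry no rate. Testing against every $z\in\Omega$ is the device used for ergodic rates in [2, 9].

**Definition 2.2** *Fix $\gamma\in(0,2)$ and put $\alpha^*=\varphi/\|d_1\|^2$, with $\alpha^*=1$ if $d_1=0$. A* run *is a sequence generated from uniformly effective quadruplets by*
$$u^+=u-\alpha d_1,\qquad\text{or, if }G=I,\qquad u^+=P_\Omega\big[u-\alpha\big((1-t)d_1+td_2\big)\big],\quad t\in[0,1], \tag{2.2}$$
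*where $\alpha=1$ (primary methods) or $\alpha=\gamma\alpha^*$ (general and extended methods). Its residual and initial distance are*
$$s_k=\|u^k-\tilde u^k\|+\|u^k-p^k\|+\|u^k-u^{k+1}\|,\qquad D=\mathrm{dist}(u^0,\Omega^*).$$

In this section, $c$ and $C$ denote positive constants that depend only on $\kappa,\gamma,\beta_L,\beta_U$. Their values may change from line to line.

### 2.2 The contraction property

**Lemma 2.1** *For every run, the numbers $\lambda_k=\alpha_k\beta_k$ lie in $[c,C]$, and*
$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2-2\lambda_k\langle b,p^k-z\rangle-cs_k^2,\quad\forall z\in\Omega,\ b\in Az. \tag{2.3}$$
*Moreover $\|Bu^k\|\le Cs_k$, and $\{u^k\}$ converges to a solution.*

**Proof.** Conditions (2.1c) and (2.1d) give $1/2\le\alpha^*\le C$, which bounds $\lambda_k$. Put $\Psi=\beta(p-z)^TF(z)+\varphi$. Adding (2.1a) at $z'\in\Omega$ to (2.1b) gives
$$(z'-z)^Td_2\ge\Psi+\langle z'-u,d_1\rangle.$$
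The choice $z'=z$ yields $\langle u-z,d_1\rangle\ge\Psi$. Hence the displayed inequality also holds with $Gd_1$ in place of $d_2$, for every $z'\in R^n$.

Take $z'=u^+$. For the second update in (2.2), use also the variational characterization of the projection. For both updates we get
$$\langle u-u^+,u^+-z\rangle\ge\alpha\Psi+\alpha\langle u^+-u,d_1\rangle.$$
Therefore
$$\|u-z\|^2-\|u^+-z\|^2\ge2\lambda(p-z)^TF(z)+\big(2\alpha\varphi-\alpha^2\|d_1\|^2\big)+\|u-u^+-\alpha d_1\|^2.$$
The middle term is at least $\phi$ when $\alpha=1$, and at least $\gamma(2-\gamma)\phi/4$ when $\alpha=\gamma\alpha^*$. By (2.1d), the last two terms together are at least $cs^2$. Since $p\in\Omega$, we have $(p-z)^TF(z)\ge\langle b,p-z\rangle$. This proves (2.3).

Now take $b=Bx$ and $z=x-Bx$ for an arbitrary $x\in R^n$. Expanding (2.3) gives
$$\|u^+-x\|^2\le\|u-x\|^2-2\lambda\langle Bx,u-x\rangle+Cs\|Bx\|-2\lambda\|Bx\|^2-cs^2. \tag{2.4}$$
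With $x=u$ we obtain $\|Bu\|\le Cs$. With $x\in\Omega^*$ we see that the run is Fejér monotone and that $s_k\to0$. Its cluster points are thus zeros of $B$, and it converges. □

### 2.3 Comparison with a flow

If $D=0$, all residuals vanish. Otherwise, by translation and scaling, we assume until the end of Section 3 that $0\in\Omega^*$ and $\|u^0\|=D=1$. Then $\|u^k\|\le1$ for all $k$. A *trajectory* is a solution of
$$x'(t)=-b(t),\qquad b(t)=Bx(t),\qquad\|x(0)\|\le1.$$
Since $B$ is Lipschitz, trajectories exist for all $t\ge0$.

**Lemma 2.2** *Let $x$ and $\hat x$ be trajectories.*

*(a) We have $\|x(t)\|\le1$, the speed $\|b(t)\|$ is nonincreasing, and $\int_0^\infty\|b'\|^2\le\|b(0)\|^2/2$.*

*(b) For each $g\ge0$, $\int_0^\infty S(x(t),x(t+g))\,dt\le2$.*

*(c) The mean of $S(x(t),\hat x(\hat t))$ over $[0,L]\times[0,\hat L]$ is at most $5/\min\{L,\hat L\}$.*

**Proof.** We have $\frac{d}{dt}\|x-\hat x\|^2=-2S(x,\hat x)$. Taking $\hat x\equiv0$ gives $\|x(t)\|\le1$ and $\int_0^L\langle b,x\rangle\le1/2$. Taking $\hat x=x(\cdot+g)$ gives (b).

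Apply (1.5) to $x(t)$ and $x(t+g)$, divide by $g^2$ and let $g\to0$. Then $\|b'\|^2\le-\langle b',b\rangle$ almost everywhere, which completes (a).

For (c), expand $S$ into four inner products. Their means are bounded by $1/(2L)$, $1/(2\hat L)$, $2/L$ and $2/\hat L$, because $\|\int_0^Lb\|\le2$ and likewise for $\hat x$. □

Comparing discrete steps with a contraction semigroup is a classical idea [11]. The next lemma uses it to pass from inexact steps of variable length to an autonomous flow.

**Lemma 2.3** *Let $x$ be the trajectory with $x(0)=u^i$. For every $N\ge1$,*
$$\sum_{k=i}^{i+N-1}s_k^2\le C\int_0^{CN}\|b(t)\|^2dt. \tag{2.5}$$

**Proof.** Let $y(t)$ interpolate $u^i,u^{i+1},\dots$ linearly, spending time $\lambda_k$ on step $k$. On one step, measure time from its beginning. Then $y(t)=u-tw$ with $w=(u-u^+)/\lambda$ and $\|w\|\le Cs$. Put $\bar u=(u+u^+)/2$. By (2.4) at $x=x(t)$,
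$$\langle w,\bar u-x\rangle-\langle b,u-x\rangle\ge cs^2-Cs\|b\|.$$
Young's inequality now gives
$$\begin{aligned}\tfrac12\tfrac d{dt}\|y-x\|^2&=-\langle w,\bar u-x\rangle+\langle b,u-x\rangle+(t-\lambda/2)\|w\|^2-t\langle b,w\rangle\\&\le-cs^2+C\|b\|^2+(t-\lambda/2)\|w\|^2.\end{aligned}$$
The last term has integral zero over $[0,\lambda]$. Sum over the steps and use $y(0)=x(0)$. □

## 3 Convergence rates of the contraction methods

A trajectory that keeps its speed for a long time inside the unit ball must turn. We first locate the time scale on which it turns. We then show that each such scale uses two dimensions, and that the same dimensions can be reused only at a much smaller amplitude.

### 3.1 The turning time of a trajectory

**Lemma 3.1** *Let a trajectory satisfy $\sigma=\|b(0)\|>0$ and $\|b(L)\|\ge\theta\sigma$, where $L>0$ and $0<\theta\le1$. Let $\ell$ be the least positive integer with $2^\ell\theta^2\sigma\sqrt L\ge12$, and assume $\theta^3\sigma L\ge192\ell$. Then there are*
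$$H\in\big[\theta\sqrt L,\ 12/(\theta\sigma)\big],\qquad g\in[0,H],\qquad E\subset[0,L],\quad|E|\ge\frac{\theta^2L}{128\ell},$$
*such that $U(t)=x(t)-x(t+H)$ and $V(t)=b(t)-b(t+H)$ satisfy*
$$\langle U(t),V(t+g)\rangle\ge\frac{\theta^2H\sigma^2}{64\ell},\quad\forall t\in E. \tag{3.1}$$

**Proof.** Define
$$\psi(h)=\frac1{Lh^2\sigma^2}\int_0^L\|x(t)-x(t+h)\|^2dt\le\frac4{h^2\sigma^2}.$$
By the Cauchy–Schwarz inequality,
$$\|x(t)-x(t+h)-hb(t)\|^2\le h^3\int_t^{t+h}\|b'\|^2.$$
By Lemma 2.2(a), the mean of the right side over $[0,L]$ is at most $h^4\sigma^2/(2L)$. Hence $\sqrt{\psi(h)}\ge\theta-h/\sqrt{2L}$.

For $h_0=\theta\sqrt L$ this gives $\psi(h_0)\ge\theta^2/16$, and in particular $h_0\le8/(\theta\sigma)$. On the other hand, $\psi(2^\ell h_0)\le\theta^2/32$. So some $H=2^ih_0$ with $0\le i<\ell$ satisfies
$$\psi(H)-\psi(2H)\ge\frac{\theta^2}{32\ell},$$
and this $H$ lies in the stated interval.

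Since $U'=-V$,
$$\|x(t)-x(t+2H)\|^2=3\|U(t)\|^2+\|U(t+H)\|^2-2\int_0^H\langle U(t),V(t+g)\rangle\,dg.$$
Integrate over $[0,L]$ and use $\|U\|\le H\sigma$ to obtain
$$\psi(H)-\psi(2H)\le\frac H{4L}+\frac1{2LH^2\sigma^2}\int_0^H\!\!\int_0^L\langle U(t),V(t+g)\rangle\,dt\,dg.$$
The assumption gives $H/(4L)\le\theta^2/(64\ell)$. Thus, for some $g$, the mean of $\langle U(t),V(t+g)\rangle$ over $[0,L]$ is at least $\theta^2H\sigma^2/(32\ell)$. This inner product never exceeds $2H\sigma^2$, so the set on which (3.1) holds has the required measure. □

### 3.2 The turning times of a slow run

**Definition 3.1** *The exponent $a$* persists up to $\Lambda\in(1,\infty]$ *if there is a sequence of runs in $R^n$, with common $\kappa,\gamma,\beta_L,\beta_U$ and with associated numbers $R\to\infty$, that has the following property. For each $X<\Lambda$, all but finitely many of the runs satisfy $s_k>Dk^{-a}$ for $2^R\le k\le2^{XR}$.*

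The runs may belong to different problems.

**Proposition 3.1** *Let $m\ge1$, $n\le2m+1$ and $1/2<a<3/4$. If $a$ persists up to $\Lambda$, there is a relatively closed set $\Gamma\subset(1,\Lambda)\times R$ with the following properties.*

*(a) For each $r\in(1,\Lambda)$ some $(r,f)$ belongs to $\Gamma$. Every point of $\Gamma$ satisfies $r/2\le f\le ar$.*

*(b) There are no points $(r_0,f_0),\dots,(r_m,f_m)\in\Gamma$ with*
$$f_i<f_l\quad\text{and}\quad a(r_i+r_l)-f_l<\min\{r_i,r_l\}\qquad\text{for all }i<l. \tag{3.2}$$

**Proof.** *Step 1: construction of $\Gamma$.* Fix $X\in(1,\Lambda)$ and consider integers $j\in[R,XR]$, with $R$ large. Write $P\lesssim Q$ if $P\le R^{C}Q$ for a constant $C$ independent of the run and of $j$.

Put $\sigma_j=\min_{k\le2^j}\|Bu^k\|\le1$. Let $x_j$ be the trajectory starting from an iterate that attains this minimum, and let $b_j=Bx_j$. Lemmas 2.1–2.3 give
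$$c2^j\max\{2^{-2aj},\sigma_{j+1}^2\}\le\sum_{k=2^j}^{2^{j+1}-1}s_k^2\le C\int_0^{C2^j}\|b_j\|^2\le C2^j\sigma_j^2. \tag{3.3}$$
In particular, $\sigma_j\ge c2^{-aj}$.

Call $j$ *regular* if $\sigma_{j+1}\ge\sigma_j/R$. The sequence $\sigma_j$ is nonincreasing, so only $O(R/\log R)$ indices in $[R,XR]$ are not regular.

Let $j$ be regular, and put $\theta=c_1/R$ and $L_j=\theta^22^j$, with $c_1>0$ a small constant. Then $\|b_j(L_j)\|\ge\theta\sigma_j$. Otherwise the integral in (3.3) would be at most $C\theta^22^j\sigma_j^2$, which contradicts its lower bound $c2^j\sigma_j^2/R^2$.

Lemma 3.1 applies for large $R$, because $\ell=O(R)$ and $\theta^3\sigma_jL_j\gtrsim2^{(1-a)j}$. It provides $H_j,g_j,E_j$ with
$$2^{j/2}\lesssim H_j\lesssim2^{aj},\qquad2H_j\le L_j,\qquad|E_j|\gtrsim2^j.$$

Form the set of points $(j/R,(\log_2H_j)/R)$ with $j$ regular, letting $X$ tend to $\Lambda$ sufficiently slowly along the runs. Pass to a convergent subsequence by Lemma 1.2(b), and let $\Gamma$ be the part of the limit over $(1,\Lambda)$. The bounds on $H_j$ and the count of irregular indices prove (a).

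*Step 2: near antisymmetry.* Suppose that points satisfying (3.2) exist. Approximate them by points coming from regular indices $j_0,\dots,j_m$. For the rest of the proof, the subscript $i$ on $\sigma,L,H,g,E,U,V$ refers to the index $j_i$.

Choose $t_i$ uniformly in $E_i$, independently for different $i$. For $\epsilon\in\{0,1\}$ set
$$U_i^\epsilon=U_i(t_i+\epsilon g_i),\qquad V_i^\epsilon=V_i(t_i+\epsilon g_i).$$
Then $\|U_i^\epsilon\|\le H_i\sigma_i$ and $\|V_i^\epsilon\|\le2\sigma_i$.

For any four points, direct expansion gives
$$\begin{aligned}&\langle Bx-Bx',y-y'\rangle+\langle By-By',x-x'\rangle\\&\qquad=S(x,y')+S(x',y)-S(x,y)-S(x',y').\end{aligned}$$
Thus $|\langle V_i^\epsilon,U_l^{\epsilon'}\rangle+\langle V_l^{\epsilon'},U_i^\epsilon\rangle|$ is at most a sum of four nonnegative values of $S$. We bound their expectations.

- If $i=l$, the two times in each value differ by a fixed amount. By Lemma 2.2(b), the expectation is at most $2/|E_i|\lesssim2^{-j_i}$.
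- If $i\ne l$, the two times are independent. They lie in $[0,2L_i]$ and $[0,2L_l]$, with densities at most $1/|E_i|$ and $1/|E_l|$. By Lemma 2.2(c), the expectation is $\lesssim2^{-\min\{j_i,j_l\}}$.

By Markov's inequality we may therefore fix the $t_i$ so that
$$|\langle V_i^\epsilon,U_l^{\epsilon'}\rangle+\langle V_l^{\epsilon'},U_i^\epsilon\rangle|\lesssim2^{-\min\{j_i,j_l\}}\quad\text{for all }i,l,\epsilon,\epsilon'. \tag{3.4}$$

*Step 3: the rank.* Consider the square matrix of order $2m+2$ with entries
$$M_{i\epsilon,\,l\epsilon'}=\frac{\langle V_i^\epsilon,U_l^{\epsilon'}\rangle}{\sigma_i\sigma_lH_l}.$$
Its entries have absolute value at most $2$, and its rank is at most $n\le2m+1$. For $i<l$, (3.4) gives
$$|M_{i\epsilon,\,l\epsilon'}|\lesssim\frac{H_i}{H_l}+\frac{2^{a(j_i+j_l)-\min\{j_i,j_l\}}}{H_l}.$$
By (3.2), this is exponentially small in $R$.

The symmetric part of the $i$-th diagonal $2\times2$ block has norm $\lesssim2^{(2a-3/2)j_i}$, by (3.4) with $i=l$. This is exponentially small too, since $a<3/4$. But $M_{i1,\,i0}\gtrsim1$ by (3.1). Each diagonal block therefore has determinant $\gtrsim1$.

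The determinant of $M$ differs from the product of these block determinants by an exponentially small amount. It is thus nonzero for large $R$, which contradicts the rank bound. □

### 3.3 The convergence rates

**Theorem 3.1** *Let the standing assumptions hold, and let $m\ge1$, $n\le2m+1$ and $a<\bar a_m$. There are $\Lambda>1$ and $N_0$, depending only on $n,a,\kappa,\gamma,\beta_L,\beta_U$, with the following property. Every run in the sense of Definition 2.2 converges to a solution, and for each $N\ge N_0$,*
$$s_k\le Dk^{-a}\quad\text{for some }k\in[N,N^\Lambda]. \tag{3.5}$$
*In particular, $\liminf_{k\to\infty}k^as_k=0$ for all $a<\bar a_m$.*

**Proof.** Convergence was shown in Lemma 2.1. We may assume $a>1/2$. If no such $\Lambda$ and $N_0$ exist, then $a$ persists up to $\infty$. Let $\Gamma$ be given by Proposition 3.1.

Choose $\varepsilon>0$ with $(2a-1/2)(1+\varepsilon)<1$. Any two points of $\Gamma$ over an interval $[r,(1+\varepsilon)r]$ satisfy the second inequality in (3.2). So $f$ takes at most $m$ values over such an interval, and finitely many over any compact interval.

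Start with a point $(r_0,f_0)\in\Gamma$. Given $(r_l,f_l)\in\Gamma$, put
$$r_{l+1}=\max\{r:(r,f)\in\Gamma\text{ for some }f\le f_l\}.$$
The maximum exists, and $r_l\le r_{l+1}\le2f_l\le2ar_l$. Points of $\Gamma$ just to the right of $r_{l+1}$ have $f>f_l$ and take finitely many values of $f$. By closedness there is a point $(r_{l+1},f_{l+1})\in\Gamma$ with $f_{l+1}>f_l$. The $f_l$ are distinct, so $r_l\to\infty$.

Put $q_l=r_{l+1}/r_l\in[1,2a]$. Since $a<\bar a_m$, there is $\vartheta\in(0,1)$ such that $q^{m-1}(a-q/2)\le\vartheta(1-a)$ on $[1,2a]$. Hence
$$ar_l-f_l\le r_l(a-q_l/2)\le(1-a)\,\vartheta q_l^{1-m}r_l. \tag{3.6}$$
Define the intervals
$$J_l=(\vartheta q_l^{1-m}r_l,\ r_l].$$

We claim that each $r>r_0$ belongs to at most $m-1$ of them. Suppose that it belongs to $J_{l_1},\dots,J_{l_m}$, where $l_1<\dots<l_m$. Then $l_1\ge1$, and by construction $\Gamma$ contains a point $(r_{l_1},f)$ with $f\le f_{l_1-1}$. List this point first, followed by the points $(r_{l_i},f_{l_i})$.

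In this list the second coordinates strictly increase. The first coordinates are nondecreasing and at least $r$. By (3.6), $ar_{l_i}-f_{l_i}<(1-a)r$ for each $i$. Thus (3.2) holds, contrary to Proposition 3.1(b). The claim follows.

Choose $l_0$ so that $J_l\subset(r_0,\infty)$ for all $l\ge l_0$. For $K\ge l_0$, integrate the claim over $(r_0,r_K]$ with respect to $dr/r$:
$$\sum_{l=l_0}^{K}\big[(m-1)\ln q_l+\ln(1/\vartheta)\big]\le(m-1)\ln(r_K/r_0).$$
The terms $\ln q_l$ telescope, and we are left with
$$(K-l_0+1)\ln(1/\vartheta)\le(m-1)\ln(r_{l_0}/r_0).$$
This is impossible for large $K$, which proves (3.5). Applying (3.5) with a slightly larger exponent gives the last assertion. □

For $a$ closer to $1/2$ the length of the interval is explicit.

**Theorem 3.2** *Let the standing assumptions hold, with $n\ge2$ and $m=\lfloor n/2\rfloor$. Suppose that $a>1/2$ and $(a-1/2)(2a)^m<1-a$. Then (3.5) holds for every $\Lambda>(2a)^m$, with $N_0$ now depending also on $\Lambda$.*

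**Proof.** The assumption implies $a<3/4$. If the assertion fails, then $a$ persists up to $\Lambda$. Choose $q>2a$ and $r_0>1$ such that $q^mr_0<\Lambda$ and $(a-1/2)q^m<1-a$. Take points of $\Gamma$ over $r_i=q^ir_0$, for $0\le i\le m$. They satisfy
$$f_i\le ar_i<r_{i+1}/2\le f_{i+1},\qquad ar_l-f_l\le(a-1/2)q^mr_0<(1-a)r_0.$$
These inequalities give (3.2), a contradiction. □

## 4 Application to the six quadruplets

Conditions (2.1a) and (2.1c) are verified in [8], so only (2.1b) and (2.1d) need checking. Write $e=u-\tilde u$, and let $\mathcal L$ denote the left side of (2.1b). In the first five cases $G=I$, the point $\tilde u$ is given by (1.2) with $v\in\Omega$, and $\nu\in(0,1)$ is fixed. We put $\delta=v-\tilde u$. In the first four cases we take $p=\tilde u$.

**Symmetric linear VIs** [8, Section 3]. Here $F$ is affine with matrix $M=M^T\succeq0$. The accepting rule is $\beta\delta^TM\delta\le\nu\|e\|^2$, and
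$$d_1=e,\quad d_2=\beta F(v),\quad\varphi=\|e\|^2-\tfrac12\beta\delta^TM\delta,\quad\phi=(1-\nu)\|e\|^2.$$
We have $\mathcal L=\beta(\tilde u-z)^TM(\tilde u-z+\delta)\ge-\frac14\beta\delta^TM\delta$, which gives (2.1b).

**Asymmetric linear VIs** [8, Section 4]. Now $M+M^T\succeq0$. The rule is $2\beta\delta^TM\delta+\|\beta M^T\delta\|^2\le\nu\|e\|^2$, and
$$d_1=e+\beta M^T\delta,\quad d_2=\beta F(v)+\beta M^T\delta,\quad\varphi=e^Td_1-\beta\delta^TM\delta,\quad\phi=(1-\nu)\|e\|^2.$$
Condition (2.1b) follows from $\mathcal L=\beta(v-z)^TM(v-z)-\beta\delta^TM\delta$.

**Symmetric nonlinear VIs** [8, Section 5]. Here $F$ is the gradient of a convex function. The rule is $2\beta\delta^T(F(v)-F(\tilde u))\le\nu\|e\|^2$, and
$$d_1=e,\quad d_2=\beta F(v),\quad\varphi=\|e\|^2-\beta\delta^T(F(v)-F(\tilde u)),\quad\phi=(1-\nu)\|e\|^2.$$
Condition (2.1b) reduces to $(v-z)^TF(v)+(z-\tilde u)^TF(z)+(\tilde u-v)^TF(\tilde u)\ge0$. This is the sum of three gradient inequalities.

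**Nonlinear VIs** [8, Section 6]. The rule is $\beta\|F(v)-F(\tilde u)\|\le\nu\|e\|$, and
$$d_1=e-\beta(F(v)-F(\tilde u)),\quad d_2=\beta F(\tilde u),\quad\varphi=e^Td_1,\quad\phi=(1-\nu^2)\|e\|^2.$$
Condition (2.1b) is the monotonicity of $F$. The choice $v=\tilde u$, $\alpha=1$ gives the exact PPA.

In all four cases $\|d_1-e\|\le\sqrt\nu\|e\|$ and $\varphi\le e^Td_1$. Hence (2.1d) holds.

**The method of Solodov and Svaiter** [8, Section 9]. Here
$$d_1=e,\quad d_2=\beta F(v),\quad\varphi=\|e\|^2-\beta\delta^TF(v),\quad\phi=(1-\nu)\|u-v\|^2,$$
and it is shown there that the accepting rule implies $\|\delta\|\le\sqrt\nu\|u-v\|$. Take $p=v$. Monotonicity gives $\mathcal L\ge-\beta\delta^TF(v)$, which is (2.1b). The projection (1.2) gives $\beta\delta^TF(v)\ge\delta^Te$, so $\varphi\le(u-v)^Te$. Since $\|e\|$ and $\|u-v\|$ are comparable, (2.1d) follows.

**The proximal alternating directions method** [8, Section 10]. Write $u=(x,y,\lambda)$, where the multiplier $\lambda$ is unconstrained and the last block of $F(u)$ is $Mx-y$. Let $\rho,r,s>0$ be the penalty and the two proximal coefficients. Then $\beta_k\equiv1$, $G=\mathrm{diag}(rI,(\rho+s)I,\rho^{-1}I)$ and $\lambda-\tilde\lambda=\rho(M\tilde x-\tilde y)$. With $\pi=(y-\tilde y)^T(\lambda-\tilde\lambda)$, the quadruplet is
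$$d_1=e,\quad d_2=F(\tilde u)+\rho\big(-M^T(y-\tilde y),\,y-\tilde y,\,0\big),\quad\varphi=\|e\|^2-\pi,\quad\phi=\|e\|^2-2\pi.$$
Following [9], shift the multiplier and take $p=\tilde u+(0,0,\rho(y-\tilde y))$. Then
$$\mathcal L=(\tilde u-z)^T(F(\tilde u)-F(z))-\pi\ge-\pi,$$
which is (2.1b). Finally, $2|\pi|\le\sqrt{\rho/(\rho+s)}\,\|e\|^2$ and $\|p-\tilde u\|\le\|e\|$ give (2.1d).

These checks establish the following result.

**Theorem 4.1** *Under their accepting rules, all six quadruplets are uniformly effective. The constant $\kappa$ depends only on $\nu$, or on $\rho/s$ in the last case. Under the standing assumptions, Theorems 3.1 and 3.2 therefore apply to all their methods of the form (2.2).*

## 5 Sharpness of the exponents

### 5.1 A slow problem in odd dimension

We use $m$ planes and one scalar coordinate. The planes carry slower and slower rotations in turn. Reusing a plane causes a small violation of monotonicity, which the scalar coordinate absorbs. As in other extremal constructions (see, e.g., [1]), we prescribe the iterates first and then extend the operator to the whole space.

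**Proposition 5.1** *Let $m\ge2$, $1/2<a<1$ and $q>1$ satisfy*
$$q^{m-1}(a-q/2)>1-a,\qquad aq^{m-1}>1. \tag{5.1}$$
*Then there are a Lipschitz monotone mapping $F$ on $\Omega=R^{2m+1}$ with $F(0)=0$, a starting point and a constant $c>0$ such that the exact PPA with $\beta_k\equiv1$ satisfies $\|u^{k-1}-u^k\|\ge ck^{-a}$ for all large $k$.*

**Proof.** *Step 1: parameters.* Note that $q<2a<2$. Choose $\eta\in(0,1)$ with
$$aq^{m-1}\ge(1+\eta)^2,\qquad q^{m-1}(a-q/2)\ge(1+\eta)(1-a+\eta).$$
Put $T_j=\exp(Kq^j)$ for all integers $j$, where $K$ is large. For $j\ge0$ define
$$\omega_j=T_j^{-1/2},\qquad\sigma_j=T_{j-1}^{-a},\qquad\rho_j=\sigma_j/\omega_j,\qquad\tau_j=T_{j-m}^{1+\eta}.$$
Then
$$\sigma_j\le\tau_j^{-1-\eta},\qquad\rho_j\le\tau_j^{-(1-a+\eta)}. \tag{5.2}$$
For large $K$ we also have, for every $j\ge0$,
$$2\tau_j\le T_{j-1},\quad\omega_j^2+3/T_{j-1}\le\omega_j\le\tfrac1{10},\quad\rho_{j+1}\le\rho_j/2,\quad\sigma_{j+1}\le\sigma_j/2.$$
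The constants $c,C$ below do not depend on $j$ or on the iteration indices.

*Step 2: one rotation.* Identify a plane with $\mathbb C$, equipped with the real inner product, and let
$$\Phi_j(\xi)=\Big(\mathrm i\omega_j+\omega_j^2+\frac{|\xi/\rho_j|^{1/a}}{T_{j-1}}\Big)\xi.$$
The last term is the gradient of a convex function, so $\Phi_j$ is $\omega_j^2$-strongly monotone. On the disc $|\xi|\le\rho_j$ it is $2\omega_j$-Lipschitz. On that disc, therefore,
$$\langle\Phi_j(\xi)-\Phi_j(\xi'),\xi-\xi'\rangle\ge\tfrac14|\Phi_j(\xi)-\Phi_j(\xi')|^2,\qquad\omega_j|\xi|\le|\Phi_j(\xi)|\le2\omega_j|\xi|. \tag{5.3}$$

Let $\chi_j(k)=\min\{1,(k/\tau_j-1)_+\}$. Starting from $\xi_j^0=\rho_j$, define the resolvent steps
$$\xi_j^{k-1}-\xi_j^k=w_j^k:=\chi_j(k)\,\Phi_j(\xi_j^k),\qquad k\ge1.$$
The modulus $|\xi_j^k|$ is nonincreasing in $k$, and $|w_j^k|\le2\sigma_j\chi_j(k)$. We claim that
$$|w_j^k|\le Ck^{-a}\qquad\text{for }k\ge1, \tag{5.4a}$$
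$$|w_j^k|\ge ck^{-a}\qquad\text{for }T_{j-1}\le k\le T_j, \tag{5.4b}$$
$$|w_j^k|\le|\xi_j^k|\le\rho_jk^{-4}\qquad\text{for }k\ge\tau_{j+m}/2. \tag{5.4c}$$

To prove this, put $P_k=|\xi_j^k/\rho_j|^{-1/a}$ and $\varepsilon_k=\omega_j^2+1/(P_kT_{j-1})$. Taking moduli in the recursion gives
$$1+\chi_j(k)\varepsilon_k\le(P_k/P_{k-1})^a\le1+\varepsilon_k+\omega_j^2.$$

The upper estimate implies $P_k\le2P_{k-1}$ and $P_k\le(1+6\omega_j^2)P_{k-1}+3/T_{j-1}$. Hence $P_k\le e^6(1+3k/T_{j-1})$ for $k\le T_j$. Together with (5.3), this proves (5.4b).

For $k\ge2\tau_j$, the lower estimate implies $P_k-P_{k-1}\ge1/(2T_{j-1})$. As $P_k\ge1$ always, we get $P_k\ge k/(4T_{j-1})$ for all $k$. This proves (5.4a).

For $k\ge T_j^{1+\eta}/2$, the lower estimate also gives $|\xi_j^k|\le\rho_j(1+\omega_j^2)^{-k/2}\le\rho_je^{-k/(4T_j)}$. This proves (5.4c) when $K$ is large.

*Step 3: the iterates.* For a constant $Q>0$ to be chosen, put
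$$y_k=Qk^{-1-\eta/2},\qquad z^k=\sum_{l>k}y_l,\qquad x_i^k=\sum_{j\equiv i\ (\mathrm{mod}\ m)}\xi_j^k\quad(0\le i<m).$$
Let $u^k=(z^k,x_0^k,\dots,x_{m-1}^k)$ and $w^k=u^{k-1}-u^k$. Then $u^k\to0$ and $w^k\to0$.

Suppose $T_{j-1}\le k\le T_j$. In the plane containing $\xi_j$, the later rotations have not started, and the earlier ones contribute $O(k^{-4})$ to $w^k$. By (5.4b), $\|w^k\|\ge ck^{-a}$ for all large $k$.

*Step 4: monotonicity.* Fix $1\le k<k'$, and write $\Delta$ for the value at $k$ minus the value at $k'$. Put
$$h=k'-k,\qquad\mu=\min\{1,h/k\},\qquad\mathcal E=k^{-1-\eta}\mu^2\ge k^{-4}.$$
In the scalar coordinate, $\mu y_k/2\le\Delta y\le2\mu y_k$ and $\Delta z\ge k\mu y_k/4$. Consequently
$$16\,\Delta y\,\Delta z-(\Delta y)^2\ge8\,\Delta y\,\Delta z\ge Q^2\mathcal E. \tag{5.5}$$

Now fix one plane, and write $x$ and $w$ for the components in it. Let $j$ be the least index belonging to this plane with $k<\tau_{j+m}$. Split
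$$x=x_{\rm old}+\xi_j+x_{\rm new},\qquad w=w_{\rm old}+w_j+w_{\rm new},$$
according to whether the index is below, equal to or above $j$. All these terms are uniformly bounded. We estimate them in turn.

(i) By (5.4c), $|\Delta x_{\rm old}|+|\Delta w_{\rm old}|\le Ck^{-4}\le C\mathcal E$.

(ii) Each later index $l$ has $\tau_l>k$, so $\chi_l(k)=0$ and $\chi_l(k')\le\mu$. By (5.2),
$$|\Delta w_{\rm new}|\le Ck^{-1-\eta}\mu,\qquad|\Delta x_{\rm new}|\le C\min\{\rho_{j+m},\sigma_{j+m}h\}\le C\mu.$$
Thus $|\Delta w_{\rm new}||\Delta x_{\rm new}|$ and $|\Delta w_{\rm new}|^2$ are at most $C\mathcal E$.

(iii) The cross term $|\Delta w_j||\Delta x_{\rm new}|+|\Delta w_{\rm new}||\Delta\xi_j|$ is at most $C\mathcal E$. It vanishes if $k'\le\tau_{j+m}$. If $k'>\tau_{j+m}$ and $h<k$, then $k>\tau_{j+m}/2$ and (5.4c) applies. If $h\ge k$, then $\mu=1$, and (5.4a) and (5.2) bound the term by
$$C(k^{-a}\rho_{j+m}+k^{-1-\eta})\le C\mathcal E.$$

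(iv) Write $\Delta w_j=W+W'$, where
$$W=\chi_j(k')\big(\Phi_j(\xi_j^k)-\Phi_j(\xi_j^{k'})\big),\qquad W'=\big(\chi_j(k)-\chi_j(k')\big)\Phi_j(\xi_j^k).$$
By (5.3), $\langle W,\Delta\xi_j\rangle\ge|W|^2/4$. If $k\ge2\tau_j$, then $W'=0$. Otherwise (5.2) gives
$$|W'|\le4\mu\sigma_j\le Ck^{-1-\eta}\mu,\qquad|\Delta\xi_j|\le2\min\{1,\sigma_jh\}\le C\mu.$$
In both cases $|W'||\Delta\xi_j|+|W'|^2\le C\mathcal E$.

Combining (i)–(iv), we have in each plane
$$\langle\Delta w,\Delta x\rangle\ge\tfrac14|W|^2-C\mathcal E,\qquad|\Delta w|^2\le2|W|^2+C\mathcal E,$$
with $C$ independent of $Q$. Sum over the planes and add (5.5). For $Q$ large enough,
$$16\langle w^k-w^{k'},u^k-u^{k'}\rangle\ge\|w^k-w^{k'}\|^2\quad\text{for all }k,k'\ge1.$$

*Step 5: the operator.* The last inequality says that $u^k\mapsto u^k-w^k/8$ is nonexpansive. Extend it to a nonexpansive mapping $\mathcal T$ of $R^{2m+1}$ by Lemma 1.2(a), and put $F=8(I-\mathcal T)$. Then $F$ is monotone and Lipschitz, and $F(u^k)=u^{k-1}-u^k$. Thus $\{u^k\}$ is the exact PPA sequence. Letting $k\to\infty$ gives $F(0)=0$. □

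### 5.2 The critical exponent

Define
$$a_n^*=\sup\Big\{a:\ \liminf_{k\to\infty}k^as_k=0\text{ for every run in }R^n\Big\},$$
where the runs range over all problems satisfying the standing assumptions.

**Theorem 5.1** *We have*
$$a_{2m+1}^*=\bar a_m\quad(m\ge4),\qquad\bar a_m\le a_{2m}^*\le\bar a_{m-1}\quad(m\ge5),\qquad a_n^*\ge\tfrac34\quad(n\le7).$$
*These statements remain true if only the exact PPA and Lipschitz operators are admitted. Moreover,*
$$a_n^*=\frac12+\frac{\ln(n/2)+1}{n}+O\Big(\frac{\ln^2n}{n^2}\Big). \tag{5.6}$$

**Proof.** The lower bounds follow from Theorem 3.1.

Let $m\ge4$. By (1.3), the maximum of $q^{m-1}(\bar a_m-q/2)$ over $q\ge1$ equals $1-\bar a_m$. It is not attained at $q=1$, since $\bar a_m<3/4$. So it is attained at $q=2\bar a_m(m-1)/m>1$. For this $q$,
$$\bar a_mq^{m-1}=m(1-\bar a_m)>1.$$
Hence (5.1) holds with this $q$ for every $a\in(\bar a_m,1)$. Proposition 5.1 gives $a_{2m+1}^*\le\bar a_m$. Adding a coordinate on which $F$ vanishes gives $a_{2m+2}^*\le\bar a_m$.

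Finally, $m^m/(m-1)^{m-1}=em(1+O(1/m))$. Equation (1.4) first gives $2\bar a_m-1=O(\ln m/m)$, and then
$$m\ln(2\bar a_m)=\ln m+1+O(\ln m/m).$$
This proves (5.6) for both parities of $n$. □

The interval length in Theorem 3.2 is also sharp.

**Proposition 5.2** *Let $n\ge2$, $m=\lfloor n/2\rfloor$, $a>1/2$ and $1<\Lambda<(2a)^m$. For every large $N$ there is a linear monotone problem in $R^n$ on which the exact PPA violates (3.5).*

**Proof.** Choose $a'\in(1/2,a)$ with $(2a')^m>\Lambda$, and put $N_l=N^{(2a')^l}$. For $1\le l\le m$, let $F$ act on the $l$-th plane as multiplication by $\mathrm i\omega_l$, where
$$\omega_l=N_l^{-1/2}=N_{l-1}^{-a'}.$$
Let $F$ vanish on the remaining coordinate, if there is one. Take $\Omega=R^n$ and $\beta_k\equiv1$, and start with a unit vector in each plane. Then $D=\sqrt m$. For $N_{l-1}\le k\le N_l$ and large $N$,
$$s_k\ge\omega_l(1+\omega_l^2)^{-(k+1)/2}\ge k^{-a'}/e>Dk^{-a}.$$
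These ranges cover $[N,N^\Lambda]$. □

## 6 Concluding remarks

For the quadruplets of [8], finite dimension yields a polynomial improvement of the residual rate along recurring iterations. Neither an error bound nor a change of the method is required. The best exponent for the framework is the root of (1.4) in every odd dimension $n\ge9$, and it has the expansion (5.6) as $n\to\infty$.

Two questions are not settled here. First, in even dimensions and for $n\le7$ we have only bounds on $a_n^*$. Second, the extremal problems use the exact proximal step. For an individual explicit method, such as the extragradient method, Theorem 3.1 applies, but we do not prove that its own exponent equals $\bar a_m$.
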